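\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\title[Pointwise converse results for logistic operators]{Pointwise Converse Results on Logistic Neural Network Operators of Convolution Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Let $A_n$ be the neural network operators of convolution type activated by the symmetrized, $q$-deformed, $\beta$-parametrized $B$-generalized logistic function, and let $b=\beta\ln B+|\ln q|$. We ask whether, for bounded measurable $f$, the convergence of $A_nf(x)$ at one point forces the convergence of the iterates at that point. It does for all sufficiently large $b$, for $10^{-10}\le b\le1$, and, when $q=1$, for all $b\ge10^{-10}$. Nevertheless it fails infinitely often: for each fixed ratio $|\ln q|/(\beta\ln B)$, the values $b\le1$ at which it fails form a sequence tending to zero. These exceptions are produced by the winding of the Riemann zeta function on the line $\re s=1$. For all parameters we also prove a M\"untz type theorem, with the sharp exponent $\pi/(2\arctan(\pi/b))$. It implies that the numbers $A_nf(x)$, $n\in\mathbb N$, do not determine the even part about $x$ of a bounded continuous $f$. The values of the twofold compositions do determine it.
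\end{abstract}
\maketitle

\section{Introduction and Motivation}

Networks with logistic activation are among the oldest models in machine learning, and one hidden layer already approximates every continuous function on a compact set \cite{Cy}. This remains true with integer weights and biases \cite{CL}, or with one suitable bias and small weights \cite{Ho}. Neural network operators make such approximation constructive and quantitative \cite{An97}, \cite{CE}. Logistic operators of convolution type were studied by Anastassiou \cite{An24}. Arif and Yurdakadim \cite{AY} extended them to a symmetrized family $A_n$ with three parameters $q,\beta,B$, and showed that iteration does not spoil uniform convergence: $\|A_n^rf-f\|_\infty\le r\|A_nf-f\|_\infty$.

Does anything of this kind hold at a single point? If $f$ is bounded and $A_nf(x)$ converges, must $A_n^rf(x)$ converge? More generally, what do the numbers $A_nf(x)$ at one point say about $f$?

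The closest earlier work concerns the converse of Fatou's theorem. Loomis \cite{Lo} and Rudin \cite{Ru} recovered the symmetric derivative of a positive measure from the limit of its Poisson integral at one point, Rudin by means of Wiener's Tauberian theorem. Sarkar \cite{Sar} extended this to general radial kernels. He showed that the deciding condition is the absence of zeros of a Mellin transform on a line, and he constructed a kernel which violates it. The problem for a given family of kernels is therefore to find out whether such zeros exist. For the unshifted logistic function the Mellin transform contains the zeta function, a fact which underlies Salem's criterion for the Riemann hypothesis \cite{Sal}. Our kernels lead instead to combinations of polylogarithms without an Euler product. Zeros of a single polylogarithm, as a function of its order, were studied in \cite{FK}. On the question of uniqueness, Bruna and Melnikov \cite{BM} described the discrete sets of translates of the Poisson kernel which span $L^p(\R)$, and Ascensi and Bruna \cite{AB} treated kernels with a similar Fourier transform.

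In this paper we express the answers through the number
\[
b=\beta\ln B+|\ln q|.
\]
Convergence at a point passes from $A_n$ to the symmetric means of $f$, and to the iterates, if $b$ is large, if $10^{-10}\le b\le1$, or if $q=1$ and $b\ge10^{-10}$ (Theorems \ref{t1}, \ref{t3}, \ref{t4}, \ref{t7}). For the limiting kernel $b=0$ the required condition is $\zeta(1+i\tau)\ne0$, which is the prime number theorem. Between these two regimes the statement fails infinitely often: on each ray $|\ln q|=\kappa\beta\ln B$ the exceptional values $b\le1$ form a sequence tending to zero (Theorem \ref{t2}). Our results do not decide the remaining range, where $q\neq1$ and $b$ lies between $1$ and a constant that we do not compute. For all parameters we find the exact M\"untz condition for uniqueness (Theorem \ref{t5}). Integer indices never satisfy it, but a second layer restores uniqueness (Theorem \ref{t8}). The same method shows that the constants and the neurons $1/(1+qB^{-\beta nt})$, $n\in\mathbb N$, span a dense subspace of $C[0,1]$ if and only if $q\le1$ (Theorem \ref{t6}). We treat the basic operators only, since the Kantorovich and quadrature variants of \cite{AY} do not have even kernels.

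\section{Preliminaries}

For $q,\beta>0$ and $B>1$ we use the functions of \cite{AY},
\begin{gather*}
\nu_{q,\beta}(x)=\frac1{1+qB^{-\beta x}},\qquad
G_{q,\beta}(x)=\frac{\nu_{q,\beta}(x+1)-\nu_{q,\beta}(x-1)}2,\\
\Psi=\tfrac12\left(G_{q,\beta}+G_{1/q,\beta}\right).
\end{gather*}
For bounded measurable $f$ and real $w>0$ put
\[
A_wf(x)=\int_{-\infty}^\infty f\Big(\frac vw\Big)\Psi(wx-v)\,dv
=\int_{-\infty}^\infty f\Big(x-\frac hw\Big)\Psi(h)\,dh .
\]
The operators of \cite{AY} are those with $w=n\in\mathbb N$. We write $C_B(\R)$ for the bounded continuous functions. Consider the absolute moments of imaginary order
\[
M(\tau)=\int_{-\infty}^\infty|h|^{i\tau}\Psi(h)\,dh,\qquad\tau\in\R .
\]
We call the parameters \emph{exceptional} if $M$ has a real zero, and \emph{regular} otherwise. Since $M(0)=1$ and $M(-\tau)=\overline{M(\tau)}$, only $\tau>0$ matters.

Put
\[
\lambda=\beta\ln B,\quad a=|\ln q|,\quad b=a+\lambda,\quad y=\frac b\pi,\quad y'=\frac{a-\lambda}\pi\in[-y,y).
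\]
Let $V$ have the density $\ell(u)=\frac\pi4\cosh^{-2}(\pi u/2)$. Let $Y$, independent of $V$, be a uniform variable on $[y',y]$ multiplied by an independent fair sign. Then $\Psi$ is the density of $\pi X/\lambda$, where $X=V+Y$, and
\begin{equation}\label{mom}
\E e^{tV}=\frac t{\sin t}\ \ (|\re t|<\pi),\qquad \E V^2=\frac13,\qquad \E Y^2=\frac{y^2+yy'+y'^2}3\ge\frac{y^2}4 .
\end{equation}
For $\tau>0$ define
\[
S(v)=-\frac{\cosh(\pi\tau/2)}{2i\tau}\,\E|v+V|^{i\tau},\qquad\Phi(v)=\tau\int_0^vS(u)\,du .
\]
Thus $S$ is even, $\Phi$ is odd, and $M(\tau)$ is a nonzero multiple of
\begin{equation}\label{Z}
Z=\E S(Y)=\frac{\Phi(y)-\Phi(y')}{\tau(y-y')}.
\end{equation}
Write $\rho=\rho(v)=\sqrt{1+v^2}$, $\delta=\delta(v)=\arctan v$ and, with principal powers,
\[
T(v)=\tfrac12\left[(1+iv)^{i\tau-1}+(1-iv)^{i\tau-1}\right].
\]
From $1\pm iv=\rho e^{\pm i\delta}$ we get $|T(v)|\le\cosh\tau v$ and
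\begin{equation}\label{T}
T'(v)=(\tau+i)\rho^{i\tau-2}\sinh\big((\tau+2i)\delta\big),\qquad
\phi(v):=\tau\int_0^vT=\rho^{i\tau}\sinh\tau\delta .
\end{equation}
The letter $m$ always denotes an odd positive integer, and $\zeta_o(s)=(1-2^{-s})\zeta(s)$. Logarithms of $\zeta$ and $\zeta_o$ are defined by horizontal continuation from $+\infty$. We often use
\begin{equation}\label{sinh}
\frac{\sinh s}{\sinh t}\le\min\Big(\frac st,\,e^{s-t}\Big),\qquad0<s\le t .
\end{equation}

We need the following known results.
\begin{itemize}
\item[(W)] Let $g$ be bounded and measurable on $(0,\infty)$, and let $K\in L^1(0,\infty)$ satisfy $\int_0^\infty t^{i\tau}K(t)dt\ne0$ for all real $\tau$. If $\int_0^\infty g(t/w)K(t)dt\to0$ as $w\to\infty$, then the same holds with any integrable function in place of $K$ (Wiener; see \cite[Theorem 2.9]{Sar}).
\item[(Z1)] For $t>0$ we have $\zeta(1+it)\ne0$, and the values $\log\zeta(1+it)$ are dense in $\mathbb C$ \cite[Chapter III and Theorem 11.9]{Ti}.
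\item[(Z2)] For $x>1$ and $s$ not a zero or pole of $\zeta$, Selberg's formula \cite[Theorem 14.20]{Ti} reads
\[
\frac{\zeta'}\zeta(s)=-\sum_{n<x^2}\frac{\Lambda_x(n)}{n^s}+\frac1{\ln x}\sum_\omega\pm\frac{x^{\omega-s}-x^{2(\omega-s)}}{(s-\omega)^2}.
\]
Here $\omega$ runs over all zeros (sign $+$) and the pole (sign $-$). The weights satisfy $0\le\Lambda_x\le\Lambda$, and $\Lambda_x(n)=\Lambda(n)$ for $n\le x$, where $\Lambda$ is the von Mangoldt function.
\item[(Z3)] Every nontrivial zero with $|\im\omega|\le3\cdot10^{12}$ has real part $1/2$ \cite{PT}.
\item[(Z4)] For $x>1$, $\prod_{p\le x}\frac p{p-1}<e^{\gamma_0}(\ln x)(1+\ln^{-2}x)$, where $\gamma_0$ is Euler's constant \cite{RS}.
\end{itemize}

\section{Main Results}

We first locate the real zeros of $M$, and then turn to uniqueness. The starting point is an expansion obtained by the contour argument behind Jensen's integral for the zeta function.

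\begin{proposition}\label{p1}
Let $\tau>0$ and $v\in\R$.
\begin{itemize}
\item[(i)] For every even $N>\tau/\pi$,
\[
S(v)=\sum_{m<N}m^{i\tau-1}T(v/m)+R_N(v),\qquad|R_N(v)|\le\frac{\cosh(\tau v/N)}{2N\sin(\tau/N)} .
\]
\item[(ii)] $S(v)=\zeta_o(1-i\tau)+\sum_mm^{i\tau-1}\big(T(v/m)-1\big)$.
\item[(iii)] For $\tau\ge1$ we have $|S(v)-T(v)|\le\eta(\tau)\cosh(\tau v/3)$, where
\[
\eta(\tau)=\begin{cases}0.84,&1\le\tau<1.9,\\0.784,&1.9\le\tau\le20,\\ \frac12\ln(0.56\tau),&\tau>20.\end{cases}
\]
\end{itemize}
\end{proposition}

\begin{proof}
Put $s=i\tau$. The function $u\mapsto(i(u+v))^s$ is bounded and holomorphic in the lower half-plane. The density $\ell$ has period $2i$, and its principal part at $-im$ is $-\pi^{-1}(u+im)^{-2}$. Moving the line of integration down by $N$ gives
\[
\E\big(i(V+v)\big)^s=\E\big(N+i(V+v)\big)^s-2s\sum_{m<N}(m+iv)^{s-1}.
\]
Average this over $\pm v$. Since $V$ is symmetric, the left side becomes $\cos(\pi s/2)\,\E|V+v|^s$. We obtain the identity in (i), with
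\[
R_N(v)=-\frac1{4s}\,\E\left[\big(N+i(V+v)\big)^s+\big(N-i(V+v)\big)^s\right].
\]
Hence $|R_N(v)|\le\frac1{2\tau}\E\cosh(\tau(V+v)/N)$, and \eqref{mom} gives (i).

As $N\to\infty$, dominated convergence gives $R_N(v)+N^s/(2s)\to0$. Also $\sum_{m<N}m^{s-1}-N^s/(2s)\to\zeta_o(1-s)$. This proves (ii).

For $N\ge4$, part (i) gives (iii) with the constant
\[
\sum_{3\le m<N}\frac1m+\frac1{2N\sin(\tau/N)} .
\]
For $1\le\tau\le5$ take $N=4$. The constant decreases in $\tau$, and it is below $0.839$ at $\tau=1$ and below $0.61$ at $\tau=1.9$. For $5\le\tau\le20$ take $N=8$, which gives at most $0.6762+0.1069$. For $\tau>20$ take $N\in(\tau-1,\tau+1]$, which gives at most $\frac12\ln(N/2)+0.031\le\frac12\ln(0.56\tau)$.
\end{proof}

The terms in (ii) are $O(m^{-2})$, locally uniformly for complex $|v|<1$ and $|\im\tau|<1$. So $S$ is real analytic in $(\tau,v)$ for $\tau>0$, $|v|<1$, and the series may be differentiated termwise.

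\begin{proposition}\label{p2}
If $\tau\ge20$, $v>0$ and $\tau v^2\le0.3$, then
\[
|\arg S'(v)|\le0.6,\qquad\re S'(v)\ge\tfrac34\tau^2v .
\]
Consequently, if $\tau\ge20$ and $\tau y^2\le0.3$, then
\begin{equation}\label{H}
Z=\zeta_o(1-i\tau)+H,\qquad|\arg H|\le0.6,\qquad\re H\ge\tfrac3{32}\tau^2y^2 .
\end{equation}
\end{proposition}

\begin{proof}
Here $v\le0.1225$ and $\rho^2\le1.015$. By concavity of the arctangent,
\[
0\le\arg\sinh\big((\tau+2i)\delta\big)=\arctan(\tan2\delta\,\coth\tau\delta)\le2\delta\coth\tau\delta\le2v+\frac2\tau .
\]
So \eqref{T} gives $0\le\arg T'(v)\le3/\tau+\tau v^2/2+2v\le0.545$. Next,
\[
|T'(v)|=|\tau+i|\,\rho^{-2}\big(\sinh^2\tau\delta+\sin^22\delta\big)^{1/2},\qquad\delta\ge\frac v{\rho^2},\qquad\sin2\delta=\frac{2v}{\rho^2}.
\]
In particular $\delta(v/m)\le\rho^2\delta(v)/m$. With \eqref{sinh} we get
\[
|T'(v)|\ge\rho^{-4}\tau^2v,\qquad|T'(v/m)|\le\rho^4|T'(v)|/m\quad(m\ge3).
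\]
By Proposition \ref{p1}(ii), $S'(v)=T'(v)(1+\varepsilon)$ with $|\varepsilon|\le\rho^4\sum_{m\ge3}m^{-3}<0.054$. The bounds for $S'$ follow, because $\arcsin0.054<0.055$ and $0.946\cos(0.6)/1.015^2>3/4$. Finally $H=\E\int_0^{|Y|}S'$, and we use \eqref{mom}.
\end{proof}

By \eqref{H}, a zero in this range requires $\zeta_o(1-i\tau)$ to lie close to the negative axis. This does not happen at moderate heights.

\begin{proposition}\label{p3}
$|\log\zeta_o(1+it)|<2.5$ for $20\le t\le10^{12}$.
\end{proposition}

\begin{proof}
Integrate (Z2), with $x=e^5$, along $s=\sigma+it$, $\sigma\ge1$. We get
\[
\log\zeta(1+it)=\sum_{2\le n<x^2}\frac{\Lambda_x(n)}{n^{1+it}\ln n}+\mathcal E,\qquad
|\mathcal E|\le\sum_\omega\frac{x^{\re\omega-1}+\frac12x^{2\re\omega-2}}{25\,|1+it-\omega|^2}.
\]
Now put $s=2+it$. If $\re\omega=1/2$, then $|1+it-\omega|^{-2}\le6\re\frac1{s-\omega}$. By Hadamard's product, the sum of the positive numbers $\re\frac1{s-\omega}$ over all nontrivial zeros is
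\[
\re\Big(\frac1s+\frac1{s-1}-\frac{\ln\pi}2+\frac12\frac{\Gamma'}\Gamma\Big(\frac s2\Big)+\frac{\zeta'}\zeta(s)\Big)\le\frac12\ln\frac t2+0.1<14 .
\]
Here we used Stirling's formula and $|\zeta'/\zeta(s)|<0.57<\frac12\ln\pi$. So the zeros on the critical line contribute at most $84(e^{-5/2}+e^{-5}/2)/25<0.288$ to $|\mathcal E|$.

The pole and the trivial zeros contribute less than $0.001$. By (Z3), every other zero has $|\im\omega|>3\cdot10^{12}$, and hence $|1+it-\omega|\ge\frac23|\im\omega|$. There are at most $u\ln u$ zeros with $0<\im\omega\le u$ for such heights $u$, so these zeros contribute less than $10^{-6}$. Thus $|\mathcal E|<0.29$.

Adding $\log(1-2^{-1-it})$ cancels the even $n$, up to an error of at most $\sum_{k\ge8}2^{-k}/k<0.001$. By (Z4) the odd $n$ contribute at most $\ln(\frac12e^{\gamma_0}\cdot10.1)<2.2$.
\end{proof}

We can now state our first main result.

\begin{theorem}\label{t1}
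Suppose that $b\le1$ or $q=1$. If $\tau>0$ and $M(\tau)=0$, then
\[
\tau>10^{12},\qquad\tau y^2<0.3,\qquad b<10^{-10}.
\]
In particular the parameters are regular if $10^{-10}\le b\le1$, and also if $q=1$ and $b\ge10^{-10}$.
\end{theorem}

\begin{proof}
It suffices to consider two cases.

\emph{Case 1: $y\le1/3$ and $q$ is arbitrary.} The density of $|3X|$ is at most $\pi/6$, and $\E(3X)^2\le4$. Since $\ln u\le u/e$, we have $\E\ln^2|3X|\le\pi/3+4/e^2<2$. Hence
\[
\re\E|3X|^{i\tau}\ge1-\tfrac12\tau^2\,\E\ln^2|3X|>0\qquad(\tau\le1).
\]
So let $\tau\ge1$. We claim that
\begin{equation}\label{chord}
|\phi(y)-\phi(y')|\ge\rho(y)^{-1}\big(\sinh\tau\delta(y)-\sinh\tau\delta(y')\big).
\end{equation}
For $y'\ge0$ this follows from the triangle inequality. For $y'=-v<0$ write $\phi(v)/\phi(y)=e^{-2\xi-2i\alpha}$, where by \eqref{T} and \eqref{sinh}
\[
2\xi\ge\tau\big(\delta(y)-\delta(v)\big),\qquad0\le2\alpha=\tau\ln\frac{\rho(y)}{\rho(v)}\le y\tau\big(\delta(y)-\delta(v)\big).
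\]
Then $(1+y^{-2})\sin^2\alpha\le1+\xi^2\le\cosh^2\xi$. Therefore
\[
\frac{|\phi(y)+\phi(v)|^2}{(|\phi(y)|+|\phi(v)|)^2}=1-\frac{\sin^2\alpha}{\cosh^2\xi}\ge\frac1{1+y^2},
\]
which is \eqref{chord}.

Put $D=\E\cosh\tau\delta(Y)\ge1$. Since $\delta'=\rho^{-2}$, \eqref{chord} gives $|\E T(Y)|\ge\rho(y)^{-3}D$. For $|v|\le1/3$ we have $|\delta(v)|\ge0.96|v|$, and so $\cosh(\tau v/3)\le(\cosh\tau\delta(v))^{0.35}$. Proposition \ref{p1}(iii) and Jensen's inequality now give $|Z-\E T(Y)|\le\eta(\tau)D^{0.35}$. Thus $Z=0$ implies
\begin{equation}\label{nec}
\rho(y)^{-3}D^{0.65}\le\eta(\tau).
\end{equation}
As $\rho(y)^{-3}>0.85$, it follows that $\tau>20$.

By \eqref{mom} and the convexity of $u\mapsto\cosh\sqrt u$, we have $D\ge\cosh(0.48\tau y)\ge\frac12e^{0.48\tau y}$. Also $\rho(y)^{-3}\ge e^{-y/2}\ge e^{-0.025\tau y}$. So \eqref{nec} yields
\begin{equation}\label{nec2}
1.27\,e^{0.287\tau y}\le\ln(0.56\tau).
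\end{equation}
Write $\tau=20(1+t)^2$ with $t>0$. If $\tau y^2\ge0.3$, then $\tau y\ge\sqrt6(1+t)$, and the left side of \eqref{nec2} is at least
\[
2.55\,e^{0.7t}\ge2.55+1.78t+0.62t^2>2.42+2t\ge\ln(0.56\tau).
\]
Hence $\tau y^2<0.3$. Since $2.5+0.6<\pi$, \eqref{H} and Proposition \ref{p3} force $\tau>10^{12}$. Then \eqref{nec2} gives $y\le\ln\ln\tau/(0.287\tau)<1.2\cdot10^{-11}$, so $b<10^{-10}$.

\emph{Case 2: $y>1/3$ and $q=1$.} Now $y'=-y$, and we show that $\Phi(y)\ne0$ for every $\tau>0$.

(i) Let $\tau\le\max(1.9,2y)$. Let $R>0$ have the density $t(\ell(t-y)-\ell(t+y))/y$. Integrating over $Y$ gives $\E|X|^{i\tau}=\E R^{i\tau}/(1+i\tau)$. Moreover
\[
\E R^2=\frac{\E(y+V)^3}y=1+y^2,\qquad\E R^{-1}=\frac{\tanh(\pi y/2)}y .
\]
Put $p=\E R\cdot\E R^{-1}$. Then $p<\sqrt{1+y^{-2}}$. Also $p\le\pi/2$, because $\coth^2u\ge u^{-2}+2/3$. Apply $\ln^2u\le u+u^{-1}-2$ to $cR$, where $c^2=\E R^{-1}/\E R$. We get
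\[
\re\E(cR)^{i\tau}\ge1-\tau^2(\sqrt p-1)>1-\tau^2\min\Big(0.26,\frac1{4y^2}\Big)\ge0 .
\]

(ii) Let $y\le1$ and $\tau\ge1.9$. Then $y/\delta(y)\le4/\pi$ and $\delta(y)-y/3\ge1/5$. By Proposition \ref{p1}(iii) and \eqref{sinh},
\[
\Big|\frac{\Phi(y)}{\phi(y)}-1\Big|\le\frac{3\eta(\tau)\sinh(\tau y/3)}{\sinh\tau\delta(y)}\le\eta(\tau)\min\Big(\frac4\pi,\,3e^{-\tau/5}\Big)<1 .
\]

(iii) Let $y\ge1$ and $\tau\ge2y$. Take the even $N\in(\tau-1,\tau+1]$, so that $3/4\le\tau/N\le3/2$. Put $\phi_m(y)=m^{i\tau}\phi(y/m)$. Proposition \ref{p1}(i) gives
\begin{equation}\label{Phi}
\Phi(y)=\sum_{m<N}\phi_m(y)+r_N(y),\qquad|r_N(y)|\le\frac{\sinh(\tau y/N)}{2\sin(3/4)},
\end{equation}
where $r_N'=\tau R_N$. We have
\[
\delta(y)-\delta(y/m)\ge\sin\big(\delta(y)-\delta(y/m)\big)=\frac{(m-1)y}{\rho(y)\sqrt{m^2+y^2}} .
\]
Since $m\le\tau$ and $1\le y\le\tau/2$, \eqref{sinh} gives
\begin{equation}\label{dom}
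\Big|\frac{\phi_m(y)}{\phi(y)}\Big|\le\exp\Big(-\frac{\tau(m-1)}{\sqrt{2(m^2+y^2)}}\Big)\le e^{-0.63(m-1)} .
\end{equation}
The sum of these bounds over $m\ge3$ is less than $0.4$. Further, $y/N\le\min(y/2,3/4)\le0.77\,\delta(y)$, so $|r_N(y)/\phi(y)|<0.57$ by \eqref{sinh}. Hence $|\Phi(y)/\phi(y)-1|<1$, and the proof is complete.
\end{proof}

The small region left open by Theorem \ref{t1} really does contain exceptions.

\begin{theorem}\label{t2}
Fix $\kappa\ge0$ and let $|\ln q|=\kappa\beta\ln B$. The exceptional values of $b$ in $(0,1]$ form an infinite sequence
\[
10^{-10}>b_1>b_2>\cdots\longrightarrow0 .
\]
For $\kappa=0$, that is $q=1$, there are no other exceptional values.
\end{theorem}

\begin{proof}
On this ray $Y=yY_1$, where $|Y_1|\le1$ and the law of $Y_1$ is fixed. Consider the real analytic function $Z(\tau,y)=\E S(yY_1)$ on
\[
\Omega=\{\tau>200,\ y\ge0,\ \tau y^2\le0.3\}.
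\]
By Theorem \ref{t1}, every zero with $0<b\le1$ lies in $\Omega$ and has $\tau>10^{12}$.

Put $z(\tau)=Z(\tau,0)=\zeta_o(1-i\tau)$. By Proposition \ref{p2}, $\partial_y\re Z>0$ in $\Omega$ when $y>0$. On the edge $\tau y^2=0.3$, \eqref{H} and Proposition \ref{p1}(iii) give
\[
\re Z\ge0.028\tau-1-\eta(\tau)>0 .
\]
So the equation $\re Z(\tau,y)=0$ has a solution in $\Omega$ with $y>0$ exactly when $\tau$ belongs to
\[
U=\{\tau>200:\ \re z(\tau)<0\}.
\]
This solution $y(\tau)$ is unique, and it is analytic on $U$. Hence the zeros of $Z$ in $\Omega$ with $y>0$ correspond to the zeros of the analytic function $F(\tau)=\im Z(\tau,y(\tau))$ on $U$.

By (Z1), the continuous function $\vartheta(\tau)=\im\log z(\tau)$ is unbounded above and below as $\tau\to\infty$. So the components of $U$ are bounded intervals. Since $\re z$ is analytic, a bounded set meets only finitely many of them. Let $\tau$ tend to an endpoint $\tau_*>200$ of a component. Then $\re z(\tau)\to0$, so $y(\tau)\to0$ by \eqref{H}. Consequently
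\[
F(\tau)\to\im z(\tau_*),
\]
and this limit is nonzero by (Z1). It follows that $F$ has only finitely many zeros in each component. A zero with $y\ge\varepsilon$ has $\tau\le0.3/\varepsilon^2$. Thus the exceptional values in $(0,1]$ can accumulate only at $0$.

Finally, there are arbitrarily distant components on which $\vartheta$ passes from $\pi/2$ at one end to $3\pi/2$ at the other. The two limits of $F$ on such a component have opposite signs, so $F$ vanishes at some $\tau$ in it. Then $b=\pi y(\tau)\le\pi\sqrt{0.3/\tau}$ is exceptional. The remaining assertions follow from Theorem \ref{t1}.
\end{proof}

\begin{remark}
For $q=1$ the kernel is the even log-concave density $\frac12\sinh\lambda/(\cosh\lambda h+\cosh\lambda)$. By the Fermi--Dirac integral for the polylogarithm, $M(\tau)=0$ then means
\[
\operatorname{Li}_{1+i\tau}(-e^{\lambda})=\operatorname{Li}_{1+i\tau}(-e^{-\lambda}).
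\]
So the $\lambda>0$ for which this equation has a real root $\tau$ form an infinite sequence, which lies below $10^{-10}$ and tends to zero.
\end{remark}

Next we treat large parameters, with an arbitrary deformation.

\begin{theorem}\label{t3}
There is an absolute constant $b_*$ such that all parameters with $b\ge b_*$ are regular.
\end{theorem}

\begin{proof}
Since $\Phi$ is odd, \eqref{Z} shows that it suffices to prove, for large $y$,
\begin{equation}\label{spiral}
|\Phi(y)|>|\Phi(v)|\qquad(0\le v<y,\ \tau>0).
\end{equation}

\emph{Step 1.} Let $v\ge1$ and $\tau/v\to\infty$. Use \eqref{Phi} and \eqref{dom} at the point $v$, and write $\Phi=\phi\,(1+\varepsilon)$. For $m<N$,
\[
\frac{\phi_m'(v)}{\phi_m(v)}=\tau\,\frac{iv+m\coth\tau\delta(v/m)}{m^2+v^2}.
\]
The hyperbolic cotangent here lies in $[1,2]$, because $\tau\delta(v/m)\ge\pi/4$. Hence
\[
\re\frac{\phi'}\phi\ge\frac\tau{2v^2},\qquad\Big|\frac{\phi_m'}{\phi_m}-\frac{\phi'}\phi\Big|\le\frac{2m^2\tau}{v^2}\quad(m\ge3).
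\]
The first bound in \eqref{dom} tends to zero for each fixed $m\ge3$, and the second is a summable majorant. So $\sum_{3\le m<N}m^2|\phi_m/\phi|\to0$. Both $r_N/\phi$ and its derivative are $O(\tau e^{3v/2-\pi\tau/4})$. Thus $\varepsilon=o(1)$ and $\varepsilon'=o(\tau/v^2)$. We conclude that there is a constant $C$ such that $|\Phi|'(v)>0$ whenever $v\ge1$ and $\tau\ge Cv$.

\emph{Step 2.} For fixed $\tau$, the function $\Phi$ is a nonzero multiple of
\[
Q(v)=\E\big[(v+V)|v+V|^{i\tau}\big].
\]
Put $P_j=\E\big[V^j|1+V/v|^{i\tau}\big]$. Then $Q=v^{i\tau}(vP_0+P_1)$ and $Q'=(1+i\tau)v^{i\tau}P_0$. Let $v\to\infty$ and $\tau/v\to u\in[0,C]$, and put $\chi(u)=u/\sinh u$. By \eqref{mom} and dominated convergence, $P_0\to\chi(u)$ and $P_1\to-i\chi'(u)$. Therefore
\[
\frac1v\re\big(Q'\overline Q\big)=|P_0|^2+\re\Big(\frac{1+i\tau}vP_0\overline{P_1}\Big)\longrightarrow\chi(u)^2-u\chi(u)\chi'(u)>0 .
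\]
By compactness of $[0,C]$ and Step 1, there is $v_0\ge1$ such that $|\Phi|$ increases strictly on $[v_0,\infty)$ for every $\tau>0$.

\emph{Step 3.} As $\tau\to\infty$, Proposition \ref{p1}(i) gives $\max_{[0,v_0]}|\Phi|=O(\tau e^{\tau\delta(v_0)})$. Step 1 gives $|\Phi(2v_0)|\sim\frac12e^{\tau\delta(2v_0)}$. With Step 2, this proves \eqref{spiral} for all $y\ge2v_0$ once $\tau$ exceeds some $\tau_1$. For $\tau\le\tau_1$ we have $|Q|\le v_0+1$ on $[0,v_0]$, while $|Q(y)|/y\to1$ uniformly in $\tau$ as $y\to\infty$. With Step 2, this proves \eqref{spiral} in the remaining case.
\end{proof}

The passage from $M$ to the operators follows the argument of Rudin \cite{Ru} and Sarkar \cite{Sar}. We include it because our indices are integers.

\begin{theorem}\label{t4}
Let the parameters be regular, let $f$ be bounded and measurable, and let $x\in\R$. Then
\[
\lim_{n\to\infty}A_nf(x)=L\quad\Longleftrightarrow\quad\lim_{h\to0+}\frac1{2h}\int_{x-h}^{x+h}f(t)\,dt=L .
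\]
If the parameters are exceptional and $M(\tau)=0$, let $f_\tau(t)=\cos(\tau\ln|t|)$, $f_\tau(0)=0$. Then $A_nf_\tau(0)=0$ for all $n$, but the symmetric means of $f_\tau$ at $0$ diverge.
\end{theorem}

\begin{proof}
Dilation is continuous in $L^1$, so $A_wf(x)-A_{\lfloor w\rfloor}f(x)\to0$ as $w\to\infty$. Now apply (W) to $g(t)=f(x+t)+f(x-t)-2L$. For one implication take $K=\Psi$. For the other take the indicator of $[0,1]$, whose transform is $1/(1+i\tau)$. For $f_\tau$, the two quantities equal $\re(n^{-i\tau}M(\tau))$ and $\re(h^{i\tau}/(1+i\tau))$.
\end{proof}

We turn to uniqueness. From now on $0<w_1<w_2<\cdots\to\infty$. We treat two kernels together:
\begin{equation}\label{psi}
\psi=\Psi,\ \ \theta=\arctan\frac\pi b,\qquad\text{or}\qquad\psi=1-\nu_{q,\beta},\ \ q>1,\ \ \theta=\arctan\frac\pi{\ln q}.
\end{equation}
In both cases put $d=\pi/(2\theta)>1$. The poles of $\Psi$ are among the points $(\pm a\pm\lambda\pm i\pi m)/\lambda$, and the residues at $(b\pm i\pi)/\lambda$ do not cancel. The poles of $\nu_{q,\beta}$ are $(\ln q\pm i\pi m)/\lambda$. So for some $\theta'\in(\theta,\pi/2)$, the only poles of $\psi$ in the sector $|\arg z|\le\theta'$ are two simple ones, $pe^{\pm i\theta}$ with $p>0$. Moreover $\psi$ decays exponentially in this sector.

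For $\gamma>0$ let $k_\gamma(u)=e^{\gamma u}\psi(e^u)$, a Schwartz function. Rotating the ray of integration to $\arg t=\mp\theta'$ gives, with constants $c_\pm\ne0$,
\begin{equation}\label{hat}
\widehat{k_\gamma}(\tau)=\int_0^\infty t^{\gamma-1-i\tau}\psi(t)\,dt=(c_\pm+o(1))\,p^{-i\tau}e^{-\theta|\tau|},\qquad\tau\to\pm\infty .
\end{equation}
As in \cite{AB}, \cite{BM}, such decay leads to holomorphic functions in a strip. The additional difficulty here is to find annihilating functions of compact support.

\begin{proposition}\label{p4}
Let $\psi$ be as in \eqref{psi}, let $\sum_jw_j^{-d}<\infty$, and let $\varepsilon>0$. Then the real functions $f\in C[0,\infty)$ which vanish at $0$ and on $[\varepsilon,\infty)$, and satisfy
\[
\int_0^\infty f(t)\psi(w_jt)\,dt=0\qquad(j\ge1),
\]
form an infinite-dimensional space.
\end{proposition}

\begin{proof}
The integral in \eqref{hat} is holomorphic in $\gamma-i\tau$, so it has countably many zeros. Choose $\gamma>1$ such that $k=k_\gamma$ has $\hat k\ne0$ on $\R$. By \eqref{hat}, the function
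\[
\mu(\tau)=\frac1{2\hat k(\tau)\cosh\theta\tau}
\]
is bounded, bounded away from zero, and uniformly continuous.

Let $\mathcal W=W^{1,2}(\R)$. Let $\mathcal H$ consist of the functions $F$ for which $F$ and $F'$ belong to the Hardy space $H^2$ of the strip $|\im u|<\theta$. Denote the boundary values by $F_\pm$. By the Paley--Wiener theorem, $\mathcal Kg=k*g$ is an isomorphism of $\mathcal W$ onto $\mathcal H$. Its inverse applies the Fourier multiplier $\mu$ to $F_++F_-$.

The map $z=e^{-du}$ sends the strip onto the right half-plane. Put $z_j=w_j^{-d}$, $s_J=\sum_{j\ge J}z_j$ and
\[
\Pi_J(u)=\frac z{z+s_J}\prod_{j\ge J}\frac{z-z_j}{z+z_j}.
\]
On the closed strip each factor has modulus at most one, and $|z+z_j|\ge|z|$. Estimating factor by factor, we get
\[
|\Pi_J|\le1,\qquad|1-\Pi_J|\le\frac{3s_J}{|z|},\qquad|\Pi_J'(u)|\le\frac{3ds_J}{|z+s_J|}\le3d\min\Big(1,\frac{s_J}{|z|}\Big).
\]
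So multiplication by $1-\Pi_J$ is bounded on $\mathcal H$, uniformly in $J$. Define $\mathcal Q_J=\mathcal K^{-1}(1-\Pi_J)\mathcal K$.

Fix $R$ with $e^{1-R}<\varepsilon$, and let $\mathcal W_R=W^{1,2}(-\infty,R)$. Convolving $\mu$ with Fej\'er kernels gives multipliers $\mu_L$, with $\|\mu_L\|_\infty\le\|\mu\|_\infty$, which converge uniformly to $\mu$ as $L\to\infty$ and whose convolution kernels are supported in $[-L,L]$. On $(-\infty,R)$, the result of applying $\mu_L$ to a function depends only on its restriction to $(-\infty,R+L)$. Hence
\[
\|\mathcal Q_Jg\|_{\mathcal W_R}\le C\big(\|\mu-\mu_L\|_\infty+s_Je^{d(R+L)}\big)\|g\|_{\mathcal W},
\]
with $C$ independent of $J$ and $L$. Choosing first $L$ and then $J$, we make this operator norm as small as we please.

Let $\mathcal I:\mathcal W_R\to\mathcal W$ be extension by reflection. For large $J$, the map $g_0\mapsto(I-\mathcal Q_J)\mathcal Ig_0|_{(-\infty,R)}$ is invertible on $\mathcal W_R$. So every element of $\mathcal W_R$ is the restriction of a function $g=\mathcal K^{-1}\Pi_J\mathcal K\mathcal Ig_0$. Such a $g$ satisfies $k*g(\ln w_j)=0$ for $j\ge J$. Prescribing restrictions supported in $[R-1,R]$, we obtain an infinite-dimensional space of such $g$ which vanish on $(-\infty,R-1]$. It stays infinite-dimensional when we impose the $J-1$ remaining conditions.

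Put $f(t)=t^{\gamma-1}g(-\ln t)$ and $f(0)=0$. Since $g$ is bounded and continuous, $f$ is continuous. It vanishes on $[\varepsilon,\infty)$, and
\[
\int_0^\infty f(t)\psi(wt)\,dt=w^{-\gamma}\,k*g(\ln w).
\]
Taking real and imaginary parts completes the proof.
\end{proof}

Since $\Psi$ is even, $A_wf(x)$ depends only on the even part of $f$ about $x$. The next theorem says when this part is determined.

\begin{theorem}\label{t5}
Let $q,\beta>0$ and $B>1$ be arbitrary, and let $d=\pi/(2\arctan(\pi/b))$.
\begin{itemize}
\item[(i)] Let $\sum_jw_j^{-d}=\infty$. If $f\in C_B(\R)$ and $A_{w_j}f(x)=0$ for all $j$, then $f(x+t)+f(x-t)=0$ for all $t$.
\item[(ii)] Let $\sum_jw_j^{-d}<\infty$, as is always the case for $w_j=j$. Then for each $\varepsilon>0$ there is an even continuous $f\not\equiv0$, supported in $[-\varepsilon,\varepsilon]$, with $A_{w_j}f(0)=f(0)=0$ for all $j$.
\end{itemize}
\end{theorem}

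\begin{proof}
Part (ii) follows from Proposition \ref{p4} by even extension.

For (i), put $g(t)=f(x+t)+f(x-t)$. Letting $j\to\infty$ gives $g(0)=0$. The function
\[
F(w)=A_wf(x)=w\int_0^\infty g(t)\Psi(wt)\,dt
\]
extends holomorphically to $|\arg w|<\theta$, where it satisfies
\begin{equation}\label{grow}
|F(w)|\le\frac C{\theta-|\arg w|}.
\end{equation}
In the variable $\omega=w^d$ this gives $|F|\le Cd\,|\omega|/\re\omega$. So $F/\omega$ is bounded in the half-plane $\re\omega>1$. Its zeros $w_j^d$ violate the Blaschke condition, and hence $F\equiv0$.

This says that $k_1*g_1=0$, where $g_1(u)=g(e^{-u})$. By \eqref{hat} and analyticity, $\widehat{k_1}$ has finitely many real zeros. So the distribution $\widehat{g_1}$ has finite support, and the bounded function $g_1$ is a trigonometric polynomial. It tends to $0$ as $u\to+\infty$, and therefore vanishes.
\end{proof}

The same argument applies to the activation function itself.

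\begin{theorem}\label{t6}
Let $\beta>0$, $B>1$ and $q>1$. The functions $1$ and $\nu_{q,\beta}(w_jt)$, $j\ge1$, span a dense subspace of $C[0,1]$ if and only if
\[
\sum_jw_j^{-d}=\infty,\qquad d=\frac\pi{2\arctan(\pi/\ln q)}.
\]
For $0<q\le1$ the condition $\sum_jw_j^{-1}=\infty$ is sufficient. In particular, for $w_j=j$ the span is dense if and only if $q\le1$.
\end{theorem}

\begin{proof}
If $q>1$ and the series converges, Proposition \ref{p4} with $\varepsilon=1$ gives $f\not\equiv0$ which also satisfies $\int_0^1f=0$. This $f$ annihilates the span.

For sufficiency, let a finite measure $\sigma$ on $[0,1]$ annihilate the span, and put $F(w)=\int\nu_{q,\beta}(wt)\,d\sigma(t)$. For $q>1$, $F$ satisfies \eqref{grow}. For $q\le1$ it satisfies \eqref{grow} with $\theta=\pi/2$, so that $d=1$. Indeed, if $\re z>0$, then $|1+qe^{-z}|\ge1$ for $|z|\le1$, and $|1+qe^{-z}|\ge1-e^{-\cos\arg z}$ for $|z|\ge1$. As before, $F\equiv0$. Differentiation gives
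\[
\int_{(0,1]}wt\,\nu_{q,\beta}'(wt)\,d\sigma(t)=0\qquad(w>0).
\]
In logarithmic variables this is the convolution of a finite measure with $e^u\nu'_{q,\beta}(e^u)$. The Fourier transform of that function is analytic and not identically zero. Hence $\sigma$ vanishes on $(0,1]$. Since $\sigma$ annihilates the constants, $\sigma=0$.
\end{proof}

\section{Iterated Operators at a Single Point}

We return to the powers and mixed compositions studied in \cite{An24}, \cite{AY}. Together with Theorems \ref{t1}--\ref{t3}, the next result answers our opening question.

\begin{theorem}\label{t7}
\begin{itemize}
\item[(i)] Let the parameters be regular, let $f$ be bounded and measurable, and suppose that $A_nf(x)\to L$. Then
\[
A_{k_r}\cdots A_{k_1}f(x)\to L\qquad\text{as}\quad\sum_{p=1}^rk_p^{-2}\to0,
\]
uniformly in $r$ and in $k_1,\dots,k_r\in\mathbb N$. In particular $A_n^rf(x)\to L$ for every fixed $r$.
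\item[(ii)] Let the parameters be exceptional. Then there is a bounded measurable $f$ with $A_nf(0)=f(0)$ for all $n$, such that for every sufficiently large $r$ the sequence $A_n^rf(0)$ diverges as $n\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\xi_1,\xi_2,\dots$ be independent with density $\Psi$. Put
\[
\varepsilon^2=\sum_{p=1}^rk_p^{-2},\qquad c_p=\frac1{\varepsilon k_p},\qquad W=\sum_{p=1}^rc_p\xi_p .
\]
Then $\sum c_p^2=1$, and the composition equals $\E f(x-\varepsilon W)$.

(i) The density $K$ of $W$ is positive, even and smooth, and $K$ and $K'$ decay exponentially. We bound its Fisher information by Stam's argument \cite{St}. Integration by parts in each $\xi_p$ gives
\[
\frac{K'}K(W)=\E\Big[\sum_pc_p\frac{\Psi'}\Psi(\xi_p)\,\Big|\,W\Big].
\]
The summands are independent and centered, and $|\Psi'|\le\lambda\Psi$. Hence $\int K'^2/K\le\lambda^2$.

Let $\Delta(h)=\frac1{2h}\int_{x-h}^{x+h}(f-L)$. This function is bounded, and it tends to zero with $h$ by Theorem \ref{t4}. Integration by parts and the Cauchy--Schwarz inequality give
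\[
|\E f(x-\varepsilon W)-L|=\Big|2\int_0^\infty t\,\Delta(\varepsilon t)K'(t)\,dt\Big|
\le\lambda\Big(\E\big[W^2|\Delta(\varepsilon|W|)|^2\big]\Big)^{1/2}.
\]
We have $\E W^2=\E\xi_1^2$ and $\E W^4\le3\,\E\xi_1^4$. Splitting at $|W|=\varepsilon^{-1/2}$, we bound the last expectation by
\[
\E\xi_1^2\,\sup_{0<h\le\sqrt\varepsilon}|\Delta(h)|^2+3\varepsilon\,\|\Delta\|_\infty^2\,\E\xi_1^4 .
\]
This depends on the indices only through $\varepsilon$, and it tends to zero with $\varepsilon$.

(ii) Take $f=f_\tau$ from Theorem \ref{t4}, and let $W_r=r^{-1/2}(\xi_1+\dots+\xi_r)$. Then
\[
A_n^rf(0)=\re\Big[\big(\sqrt r/n\big)^{i\tau}\,\E|W_r|^{i\tau}\Big].
\]
By the central limit theorem,
\[
\E|W_r|^{i\tau}\longrightarrow\frac{(2\,\E\xi_1^2)^{i\tau/2}}{\sqrt\pi}\,\Gamma\Big(\frac{1+i\tau}2\Big)\ne0\qquad(r\to\infty).
\]
Every point of the unit circle is a limit point of $n^{-i\tau}$. So $A_n^rf(0)$ diverges for each large $r$.
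\end{proof}

Finally, one further layer removes the loss of information found in Theorem \ref{t5}(ii).

\begin{theorem}\label{t8}
Let the parameters be arbitrary and let $f\in C_B(\R)$. If $A_kA_nf(x)=0$ for all positive integers $n\le k$, then $f(x+t)+f(x-t)=0$ for all $t$.
\end{theorem}

\begin{proof}
Put $g(t)=f(x+t)+f(x-t)$ and $u=A_ng$. The function $u$ is even, bounded and real analytic, and $A_ku(0)=0$ for all $k\ge n$. Suppose that $u$ has a first nonzero Taylor term $ct^{2j}$ at $0$. Then $|u(t)|\le C|t|^{2j}$ on $\R$, and dominated convergence gives
\[
k^{2j}A_ku(0)\longrightarrow c\int_{-\infty}^\infty h^{2j}\Psi(h)\,dh\ne0,
\]
a contradiction. Hence $A_ng\equiv0$ for every $n$. Letting $n\to\infty$ gives $g\equiv0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{An97} Anastassiou, G.A., Rate of convergence of some neural network operators to the unit-univariate case. J. Math. Anal. Appl. 212, 237--262, (1997).
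\bibitem{An24} Anastassiou, G.A., Approximation by parametrized logistic activated convolution type operators. Rev. Real Acad. Cienc. Exactas Fis. Nat. Ser. A-Mat. 118:138, (2024).
\bibitem{AY} Arif, A., Yurdakadim, T., Approximation results on neural network operators of convolution type. arXiv preprint, (2025).
\bibitem{AB} Ascensi, G., Bruna, J., Poisson type generators for $L^1(\R)$. Preprint, Universitat Aut\`onoma de Barcelona, (2008).
\bibitem{BM} Bruna, J., Melnikov, M., On translates of the Poisson kernel and zeros of harmonic functions. Bull. London Math. Soc. 39, 317--326, (2007).
\bibitem{CE} Cardaliaguet, P., Euvrard, G., Approximation of a function and its derivative with a neural network. Neural Networks 5, 207--220, (1992).
\bibitem{CL} Chui, C.K., Li, X., Approximation by ridge functions and neural networks with one hidden layer. J. Approx. Theory 70, 131--141, (1992).
\bibitem{Cy} Cybenko, G., Approximation by superpositions of a sigmoidal function. Math. Control Signals Syst. 2, 303--314, (1989).
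\bibitem{FK} Fornberg, B., K\"olbig, K.S., Complex zeros of the Jonqui\`ere or polylogarithm function. Math. Comp. 29, 582--599, (1975).
\bibitem{Ho} Hornik, K., Some new results on neural network approximation. Neural Networks 6, 1069--1072, (1993).
\bibitem{Lo} Loomis, L.H., The converse of the Fatou theorem for positive harmonic functions. Trans. Amer. Math. Soc. 53, 239--250, (1943).
\bibitem{PT} Platt, D., Trudgian, T., The Riemann hypothesis is true up to $3\cdot10^{12}$. Bull. London Math. Soc. 53, 792--797, (2021).
\bibitem{RS} Rosser, J.B., Schoenfeld, L., Approximate formulas for some functions of prime numbers. Illinois J. Math. 6, 64--94, (1962).
\bibitem{Ru} Rudin, W., Tauberian theorems for positive harmonic functions. Indag. Math. 40, 376--384, (1978).
\bibitem{Sal} Salem, R., Sur une proposition \'equivalente \`a l'hypoth\`ese de Riemann. C. R. Acad. Sci. Paris 236, 1127--1128, (1953).
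\bibitem{Sar} Sarkar, J., On pointwise converse of Fatou's theorem for Euclidean and real hyperbolic spaces. arXiv:2012.01824, (2020).
\bibitem{St} Stam, A.J., Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control 2, 101--112, (1959).
\bibitem{Ti} Titchmarsh, E.C., The Theory of the Riemann Zeta-Function, 2nd ed., revised by D.R. Heath-Brown. Clarendon Press, Oxford, (1986).
\end{thebibliography}
\end{document}
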